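\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\An}{\mathbf{An}}
\newcommand{\Pre}{\mathbf{Pre}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

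\title{A Short Proof of Correctness for\\ Generalized Greedy Equivalence Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy Equivalence Search (GES) learns a Markov equivalence class of causal graphs by inserting and deleting edges.
Ejaz and Bareinboim showed that it stays correct in the sample limit when it starts from any class and takes any score-increasing steps.
Their proof rests on Meek's conjecture, whose published proofs are long.
In this paper, we prove their theorem in full from two textbook properties of \(d\)-separation.
The argument turns on one observation.
Given an ordering of the variables, take the first variable that is a true ancestor of an earlier one.
In the minimal independence map of the ordering, an edge from its immediate predecessor into it must be covered.
This follows in a few lines from a single moral graph.
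The same observation yields the correctness of Less Greedy Equivalence Search, and Meek's conjecture itself with Chickering's bound on the number of steps.
\end{abstract}

\section{Introduction}

Score-based causal discovery treats the learning of a causal graph as an optimization problem.
Its best-known guarantee belongs to Greedy Equivalence Search (GES) \cite{chickering02,meek97}, a local search over Markov equivalence classes (MECs) that finds the true class given enough data.
The guarantee survives large changes to the search.
Nazaret and Blei \cite{nazaret24} interleave insertions and deletions.
Ejaz and Bareinboim \cite[Thm.~1]{ejaz25} prove correctness for \emph{Generalized GES} (GGES), which may start anywhere and apply any score-increasing operator, and they build Less Greedy Equivalence Search (LGES) on this theorem.

These results share one hard step.
If a class can represent the distribution but is not the true class, then one of its members must have a superfluous edge.
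The difficulty is to find the right member, since a given member may have no such edge.
In \cite{ejaz25}, this step is supplied by Meek's conjecture, proved by Chickering \cite[Thm.~4]{chickering02} through a lengthy case analysis of active paths.
Later approaches \cite{chickering15,pena11,pena11chain} also take substantial work (Appendix~\ref{sec:related}).

In this paper, we find the right member by an extremal choice: it is the one with a topological order whose prefixes have, in total, the fewest ancestors in the true graph.
This gives the following.

\begin{enumerate}
\item \textbf{A short proof that GGES is correct.}
In Sec.~\ref{sec:main}, we obtain the theorem of Ejaz and Bareinboim under its original assumptions (Thm.~\ref{thm:gges}).
Meek's conjecture is replaced by a lemma about swapping two consecutive variables (Lemma~\ref{lem:swap}), whose proof takes two paragraphs and uses no induction or analysis of active paths.
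We import only the moralization criterion and the ordered Markov property.
\item \textbf{LGES and Meek's conjecture as corollaries.}
In Sec.~\ref{sec:consequences}, we deduce that LGES with \textsc{SafeInsert} is correct under arbitrary prior knowledge (Cor.~\ref{cor:lges}).
Repeating the swap recovers Chickering's theorem, including its bound (Cor.~\ref{cor:meek}).
\end{enumerate}

Appendix~\ref{sec:appbackground} states the two imported facts and compares our argument with earlier ones. Appendix~\ref{sec:proofs} contains every proof.

\section{Background}\label{sec:background}

\paragraph{Notation.}
We work with a finite set of variables \(\bV\), writing single variables as capitals and sets in bold.
For an ordering \(\pi=(\pi_1,\dots,\pi_p)\) of \(\bV\), the set of variables before \(Y\) is \(\Pre^\pi_Y\).

\paragraph{Causal graphs \cite{pearl88}.}
The parents of \(Y\) in a directed acyclic graph (DAG) \(\HH\) over \(\bV\) are \(\Pa^\HH_Y\).
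An ordering \(\pi\) is a \emph{topological order} of \(\HH\) if \(\Pa^\HH_Y\subseteq\Pre^\pi_Y\) for all \(Y\).
An edge \(X\to Y\) is \emph{covered} if \(\Pa^\HH_Y=\Pa^\HH_X\cup\{X\}\).

As in \cite{ejaz25}, the data are i.i.d.\ samples from a distribution \(P\) that is Markov and faithful to a DAG \(\G^*\).
So \(\bX\indep\bY\mid\bZ\) denotes both conditional independence in \(P\) and \(d\)-separation in \(\G^*\).
\emph{Ancestors and moral graphs are always taken in \(\G^*\).}
The set \(\An(\bT)\) consists of \(\bT\) and all variables with a directed path into \(\bT\).
A set \(\bA\) is \emph{ancestral} if \(\An(\bA)=\bA\).
Its \emph{moral graph} \(\M(\bA)\) is the undirected graph on \(\bA\) that joins two variables if they are adjacent in \(\G^*\) or have a common child in \(\bA\).

\paragraph{Markov equivalence classes.}
An MEC consists of all DAGs with a given set of \(d\)-separations, and \(\E^*\) is the MEC of \(\G^*\).
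A DAG \(\HH\) is an \emph{independence map} (I-map) if all its \(d\)-separations hold in \(\G^*\), that is, if \(P\) is Markov with respect to \(\HH\).
Either all members of an MEC are I-maps or none is.

\paragraph{Scores \cite{chickering02,ejaz25}.}
The score is \emph{decomposable}, \(S(\HH)=\sum_Y s(Y,\Pa^\HH_Y)\), where we suppress the data.
In the sample limit it is \emph{score-equivalent}, meaning constant on each MEC, and \emph{consistent}:
\begin{itemize}
\item[(C1)] An I-map scores higher than any DAG that is not an I-map.
\item[(C2)] Of two I-maps, one with fewer free parameters scores higher. In particular, deleting an edge from an I-map increases the score if the result is an I-map.
\end{itemize}
These are finitely many comparisons, so they hold simultaneously with probability tending to one.
By ``in the sample limit'' we mean on this event. All our arguments are deterministic on it.

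\paragraph{Generalized GES \cite{ejaz25}.}
The valid \(\textsc{Insert}(X,Y,*)\) operators for an MEC \(\E\) lead to the MECs of the DAGs obtained by adding \(X\to Y\) to a member of \(\E\).
The valid \textsc{Delete} operators lead to the MECs of the DAGs obtained by removing an edge from a member.
This is the meaning of validity in \cite{chickering02}; how the operators are implemented will not matter.
The search may also use \textsc{Turn} operators, which reverse edges.

GGES starts from an arbitrary MEC and runs a schedule of phases.
A phase applies arbitrarily chosen valid score-increasing operators of its type until none exists.
The schedule is either a forward phase (\textsc{Insert}), an optional turning phase and a backward phase (\textsc{Delete}), or a single phase that allows insertions, deletions and optionally turns in any order.

\section{Correctness of Generalized GES}\label{sec:main}

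\subsection{Reducing to one insertion and one deletion}

The first sentence below is \cite[Thm.~1]{ejaz25}. The rest records what the proof needs from the search.

\begin{theorem}[Correctness of GGES]\label{thm:gges}
In the sample limit, GGES terminates and returns \(\E^*\), for every initial MEC, either schedule, and every choice of operators.
More generally, let \(\E_0,\dots,\E_t\) be MECs with strictly increasing scores such that
\begin{itemize}
\item[(a)] some \(\E_i\) contains a DAG that admits no score-increasing edge addition, and
\item[(b)] \(\E_t\) admits no valid score-increasing \textup{\textsc{Delete}} operator.
\end{itemize}
Then, in the sample limit, \(\E_t=\E^*\).
\end{theorem}

As in \cite{chickering02,ejaz25}, insertions lead to an I-map, (C1) keeps the search among I-maps, and deletions finish the job. Two statements are needed.

\begin{proposition}[An insertion exists]\label{prop:insert}
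In the sample limit, every DAG that is not an I-map can be extended by one edge to a DAG with a higher score.
\end{proposition}

\begin{proposition}[A deletion exists]\label{prop:delete}
Every MEC \(\E\ne\E^*\) of I-maps has a member that remains an I-map after one of its edges is deleted.
\end{proposition}

Prop.~\ref{prop:insert} is easy and standard.
Prop.~\ref{prop:delete} is the step for which \cite{ejaz25} invokes Meek's conjecture.
The next two subsections give a direct route to it.

\subsection{The graph of an ordering}

Each ordering has a smallest I-map consistent with it \cite{pearl88,verma88}.
We describe this graph through moral graphs.

\begin{definition}[Boundary]\label{def:boundary}
Let \(\bT\subseteq\bV\) and \(Y\notin\bT\).
The \emph{boundary} \(\partial(Y,\bT)\) is the set of \(Z\in\bT\) joined to \(Y\) by a path in \(\M(\An(\bT\cup\{Y\}))\) that meets \(\bT\) only in \(Z\).
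For an ordering \(\pi\), let \(\G_\pi\) be the DAG in which each \(Y\) has parents \(\partial(Y,\Pre^\pi_Y)\).
\end{definition}

\begin{lemma}[Minimal I-map]\label{lem:minimal}
A DAG with topological order \(\pi\) is an I-map if and only if it contains every edge of \(\G_\pi\).
If \(\pi\) is a topological order of \(\G^*\), then \(\G_\pi=\G^*\).
\end{lemma}

\subsection{A swap that preserves the equivalence class}

Call a variable \(Y\) \emph{late} in \(\pi\) if \(Y\in\An(\Pre^\pi_Y)\), that is, if it comes after one of its true descendants.
An ordering has no late variable exactly when it is a topological order of \(\G^*\).
We measure progress toward such an ordering by
\[
\Phi(\pi)=\sum_{k=1}^{p}\bigl|\An(\{\pi_1,\dots,\pi_k\})\bigr|.
\]
The following observation is the core of the paper.

\begin{lemma}[Swap]\label{lem:swap}
Let \(Y\) be the first late variable in \(\pi\), let \(X\) immediately precede it, and let \(\bT=\Pre^\pi_X\).
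Let \(\pi'\) be \(\pi\) with \(X\) and \(Y\) exchanged. Then:
\begin{enumerate}
\item \(\An(\bT\cup\{Y\})\subseteq\An(\bT\cup\{X\})\setminus\{X\}\), and hence \(\Phi(\pi')<\Phi(\pi)\).
\item If \(\G_\pi\) contains the edge \(X\to Y\), then this edge is covered.
\end{enumerate}
\end{lemma}

The two halves of the choice do separate jobs.
Because \(Y\) is late, the parents of \(X\) and of \(Y\) in \(\G_\pi\) are read off the same moral graph.
Because \(X\) is not late, its neighbors in that graph form a clique, so no path needs to pass through it.

Reversing a covered edge preserves the MEC (Lemma~\ref{lem:covered}).
So if a member of \(\E\ne\E^*\) equals \(\G_\pi\), we can lower \(\Phi\) without leaving \(\E\).
A member attaining the least \(\Phi\) must therefore have an edge outside \(\G_\pi\), and that edge can be deleted. This is Prop.~\ref{prop:delete}.

\begin{example}\label{ex:swap}
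Let \(\G^*\) be \(V_1\to V_3\leftarrow V_2\to V_4\) and let \(\pi=(V_1,V_4,V_3,V_2)\), so \(\Phi(\pi)=1+3+4+4=12\).
The graph \(\G_\pi\) has five edges: \(V_3\) has parents \(\{V_1,V_4\}\) and \(V_2\) has parents \(\{V_1,V_4,V_3\}\).
None of them can be deleted.
The first late variable is \(V_2\), and \(V_3\to V_2\) is indeed covered.
Reversing it gives an equivalent DAG with topological order \(\pi'=(V_1,V_4,V_2,V_3)\), where \(\Phi(\pi')=11\).
Since \(\G_{\pi'}\) is \(V_4\to V_2\to V_3\leftarrow V_1\), the edges \(V_1\to V_2\) and \(V_4\to V_3\) can now be deleted. \qed
\end{example}

\section{Consequences for LGES and Meek's conjecture}\label{sec:consequences}

\paragraph{Less Greedy Equivalence Search \cite{ejaz25}.}
LGES alternates score-increasing deletions and turns with a restricted insertion step.
Under \textsc{SafeInsert}, this step picks one DAG \(\HH\) in the current MEC.
It retains a non-adjacent pair \((X,Y)\) if adding \(X\to Y\) to \(\HH\) gives a DAG with a higher score.
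Prior knowledge, which may be wrong, divides all ordered non-adjacent pairs into priority groups.
The step takes the first group with a retained pair and applies the best valid \textsc{Insert} for the retained pairs of that group.
The search ends when it has no move of any of the three kinds.

\begin{corollary}[Correctness of LGES {\cite[Cor.~1]{ejaz25}}]\label{cor:lges}
In the sample limit, LGES with \textup{\textsc{SafeInsert}} returns \(\E^*\), for every initial MEC and all prior knowledge.
\end{corollary}

\paragraph{Meek's conjecture \cite{meek97}.}
Our lemmas concern only \(d\)-separation, so they hold for any DAG \(\G^*\) without reference to a distribution.
Applying the swap repeatedly performs an insertion sort, which gives the following.

\begin{corollary}[Chickering--Meek theorem {\cite[Thm.~4]{chickering02}}]\label{cor:meek}
Let \(\G^*\) and \(\HH\) be DAGs such that all \(d\)-separations of \(\HH\) hold in \(\G^*\).
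Suppose that \(r\) edges of \(\HH\) appear reversed in \(\G^*\), and that \(m\) edges of \(\HH\) join variables non-adjacent in \(\G^*\).
Then at most \(r+2m\) edge additions and covered edge reversals transform \(\G^*\) into \(\HH\), through DAGs in which all \(d\)-separations of \(\HH\) hold.
\end{corollary}

\section{Conclusions}

We proved the correctness of GGES (Thm.~\ref{thm:gges}) without assuming Meek's conjecture.
The hard step reduces to moving the first late variable of an ordering one place earlier (Lemma~\ref{lem:swap}), and the conjecture then follows as well (Cor.~\ref{cor:meek}).
The theorems are those of \cite{chickering02,ejaz25}; our contribution is the proof.
We have not treated the separate interventional result of \cite{ejaz25}, or the question left open there about \textsc{ConservativeInsert}.

\appendix

\section{Background and related works}\label{sec:appbackground}

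\subsection{Definitions and previous results}

A path in a DAG is \emph{active} given \(\bZ\) if each collider on it is in \(\bZ\) or has a descendant in \(\bZ\), and no other vertex on it is in \(\bZ\).
For disjoint sets, \(\bZ\) \emph{\(d\)-separates} \(\bX\) from \(\bY\) in a DAG \(\K\), written \(\bX\perp_\K\bY\mid\bZ\), if no path from a member of \(\bX\) to a member of \(\bY\) is active given \(\bZ\).
This relation is symmetric in \(\bX\) and \(\bY\), and holds trivially if either is empty.
We use the following two facts without proof.

\begin{fact}[Moralization criterion {\cite[Prop.~3]{lauritzen90}}]\label{fact:moral}
For disjoint sets, \(\bX\perp_{\G^*}\bY\mid\bZ\) if and only if every path from \(\bX\) to \(\bY\) in \(\M(\An(\bX\cup\bY\cup\bZ))\) meets \(\bZ\).
\end{fact}

\begin{fact}[Ordered Markov property {\cite{verma88}, \cite[Sec.~3.3]{pearl88}}]\label{fact:ordered}
In any DAG \(\K\), \(d\)-separation obeys the semi-graphoid rule: for disjoint sets,
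\begin{equation}\label{eq:semi}
(\bX\cup\bY)\perp_\K\bW\mid\bZ
\quad\Longleftrightarrow\quad
\bX\perp_\K\bW\mid\bZ\ \text{ and }\ \bY\perp_\K\bW\mid\bZ\cup\bX .
\end{equation}
If \(\HH\) is a DAG with topological order \(\pi\), then all \(d\)-separations of \(\HH\) hold in \(\K\) if and only if
\begin{equation}\label{eq:ordered}
Y\perp_\K(\Pre^\pi_Y\setminus\Pa^\HH_Y)\mid\Pa^\HH_Y\qquad\text{for every }Y\in\bV.
\end{equation}
\end{fact}

\subsection{Related works}\label{sec:related}

\paragraph{Proofs that add edges.}
Ko\v{c}ka, Bouckaert and Studen\'y \cite{kocka01} verified Meek's conjecture for graphs that differ in at most one adjacency.
Chickering \cite{chickering02} proved it in general by transforming the sparser graph into the denser one.
Pe\~na \cite{pena11}, correcting a method of Matzkevich and Abramson \cite{matzkevich93}, gave another such transformation, and extended it to chain graphs \cite{pena11chain}.
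It exchanges consecutive variables of an ordering, covering and reversing edges along the way.
The idea of sorting by adjacent exchanges is thus due to these authors.
In both Chickering's and Pe\~na's proofs, the main labor is to show that each added edge preserves every \(d\)-separation of the target, by rerouting active paths in many cases.
Our graphical argument never adds an edge, so this obligation does not arise.

\paragraph{Proofs that delete edges.}
Chickering and Meek \cite{chickering15} already work in the direction we take.
On the way to a polynomial bound for a restricted backward phase, they identify an edge of the denser graph that can be reversed or deleted, through a series of auxiliary lemmas on conditional independence.
Here the edge is read directly from an ordering, and it is shown to be covered by comparing two components of one undirected graph.
To our knowledge, this argument (Lemma~\ref{lem:swap}) and its use with the potential \(\Phi\) are new.

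\paragraph{Ordering-based search.}
Solus, Wang and Uhler \cite{solus21} and Lam, Andrews and Ramsey \cite{lam22} move between the graphs \(\G_\pi\) by reversing covered edges, and derive correctness from Chickering's theorem.
Squires, Amaniampong and Uhler \cite{squires20} use moral graphs to look for orderings with sparse \(\G_\pi\).

\paragraph{Standard ingredients.}
Lemma~\ref{lem:minimal} restates the classical boundary construction \cite{pearl88,verma88}, and Lemma~\ref{lem:covered} is a special case of \cite[Lemma~1]{chickering95}.
Bypassing a vertex whose neighbors form a clique is familiar from vertex elimination \cite{rose76}.
The proof of Prop.~\ref{prop:insert} follows \cite[Lemmas~7 and~9]{chickering02}.
The passage from the two propositions to Thm.~\ref{thm:gges} and Cor.~\ref{cor:lges} follows \cite{chickering02,ejaz25}.
We prove all of these below to keep the paper self-contained.

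\section{Discussion and examples}

It matters that Lemma~\ref{lem:swap} compares \(\pi\) with the ancestor relation of \(\G^*\).
Ordinary insertion sort toward a fixed topological order of \(\G^*\) can meet an edge that is not covered.

\begin{example}
(Ex.~\ref{ex:swap} continued).
One topological order of \(\G^*\) is \((V_1,V_2,V_3,V_4)\).
Relative to it, the first consecutive pair out of order in \(\pi=(V_1,V_4,V_3,V_2)\) is \((V_4,V_3)\).
But \(V_4\to V_3\) is not covered in \(\G_\pi\), since \(V_1\) is a parent of \(V_3\) and not of \(V_4\).
Lemma~\ref{lem:swap} passes over this pair because \(V_3\) is not late. \qed
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{The deletion step}

\begin{proof}[Proof of Lemma~\ref{lem:minimal}]
Let \(\bB\subseteq\bT\) and \(Y\notin\bT\). We claim that
\[
Y\indep(\bT\setminus\bB)\mid\bB\quad\Longleftrightarrow\quad\partial(Y,\bT)\subseteq\bB .
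\]
By Fact~\ref{fact:moral}, the left side says that every path from \(Y\) to \(\bT\setminus\bB\) in \(\M(\An(\bT\cup\{Y\}))\) meets \(\bB\).
The first vertex of \(\bT\) on such a path lies in \(\partial(Y,\bT)\), so the right side implies the left.
Conversely, if \(Z\in\partial(Y,\bT)\setminus\bB\), then the path to \(Z\) in Def.~\ref{def:boundary} avoids \(\bB\).
This proves the claim, and Fact~\ref{fact:ordered} with \(\K=\G^*\) gives the first statement.

If \(\pi\) is a topological order of \(\G^*\), then \(\Pre^\pi_Y\cup\{Y\}\) is ancestral and contains no child of \(Y\).
So \(\partial(Y,\Pre^\pi_Y)\) is the set of neighbors of \(Y\) in the moral graph of this set, which is \(\Pa^{\G^*}_Y\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
The first variable of \(\pi\) is not late, so \(X\) exists.
Let \(\bA=\An(\bT\cup\{X\})\).
Since \(Y\) is late and \(X\) is not, \(Y\in\bA\) and \(X\notin\An(\bT)\).
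In \(\G^*\), \(X\) has no child in \(\bA\): a child in \(\An(\bT)\) would put \(X\) in \(\An(\bT)\), and a child in \(\An(\{X\})\) would close a directed cycle.
Hence \(\bA\setminus\{X\}\) is ancestral.
It contains \(\bT\cup\{Y\}\), which gives the inclusion in (1).
The swap changes only one prefix set, from \(\bT\cup\{X\}\) to \(\bT\cup\{Y\}\), so \(\Phi\) decreases.

For (2), \(Y\in\bA\) gives \(\An(\bT\cup\{X,Y\})=\bA\).
So the parent sets \(\partial(X,\bT)\) and \(\partial(Y,\bT\cup\{X\})\) are both defined by paths in \(\M=\M(\bA)\).
As \(X\) has no child in \(\bA\), its neighbors in \(\M\) are its parents in \(\G^*\), and these are pairwise adjacent in \(\M\).
Any path with \(X\) as an interior vertex can therefore skip \(X\).
Let \(\mathbf{C}_X\) and \(\mathbf{C}_Y\) be the connected components of \(X\) and \(Y\) after \(\bT\) is removed from \(\M\).
Then, for \(Z\in\bT\),
\begin{align*}
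Z\in\partial(X,\bT)&\iff Z\text{ has a neighbor in }\mathbf{C}_X,\\
Z\in\partial(Y,\bT\cup\{X\})&\iff Z\text{ has a neighbor in }\mathbf{C}_Y.
\end{align*}
The first line is the definition, and the second is the definition together with skipping \(X\).
If \(\G_\pi\) contains \(X\to Y\), then a path of \(\M\) joins \(Y\) to \(X\) and avoids \(\bT\), so \(\mathbf{C}_X=\mathbf{C}_Y\).
Thus \(\partial(Y,\bT\cup\{X\})=\partial(X,\bT)\cup\{X\}\), and the edge is covered.
\end{proof}

\begin{lemma}[Covered edge reversal]\label{lem:covered}
Let \(X\to Y\) be a covered edge of \(\HH\) whose endpoints are consecutive in a topological order \(\pi\) of \(\HH\).
Reverse it to obtain \(\HH'\), and exchange \(X\) and \(Y\) to obtain \(\pi'\).
Then \(\HH'\) is a DAG with topological order \(\pi'\), and it is Markov equivalent to \(\HH\).
\end{lemma}

\begin{proof}
Only the pair \(X,Y\) changes its relative order, so \(\pi'\) is a topological order of \(\HH'\).
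Let \(\bB=\Pa^\HH_X\) and \(\bW=\Pre^\pi_X\setminus\bB\), and let \(\K\) be any DAG.
The conditions \eqref{eq:ordered} for \((\HH,\pi)\) and \((\HH',\pi')\) agree except at \(X\) and \(Y\).
For \(\HH\), these two conditions are \(X\perp_\K\bW\mid\bB\) and \(Y\perp_\K\bW\mid\bB\cup\{X\}\). For \(\HH'\), they are the same with \(X\) and \(Y\) exchanged.
By \eqref{eq:semi}, each pair is equivalent to \(\{X,Y\}\perp_\K\bW\mid\bB\).
Taking \(\K=\HH\) and then \(\K=\HH'\) in Fact~\ref{fact:ordered} shows that the two DAGs have the same \(d\)-separations.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:delete}]
Among all \(\HH\in\E\) and all topological orders \(\pi\) of \(\HH\), choose a pair minimizing \(\Phi(\pi)\).
By Lemma~\ref{lem:minimal}, \(\HH\) contains \(\G_\pi\), and deleting any edge outside \(\G_\pi\) leaves an I-map.
So it suffices to rule out \(\HH=\G_\pi\).

Suppose \(\HH=\G_\pi\).
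Since \(\HH\ne\G^*\), Lemma~\ref{lem:minimal} shows that \(\pi\) has a late variable.
Take \(X,Y,\pi'\) from Lemma~\ref{lem:swap}.
If \(X\to Y\) is not in \(\HH\), then \(\pi'\) is a topological order of \(\HH\).
Otherwise the edge is covered, and \(\pi'\) is a topological order of another member of \(\E\) by Lemma~\ref{lem:covered}.
Either way, \(\Phi(\pi')<\Phi(\pi)\) contradicts minimality.
\end{proof}

\subsection{The insertion step and the main theorem}

\begin{proof}[Proof of Prop.~\ref{prop:insert}]
Let \(\HH\) be a DAG that is not an I-map, with topological order \(\pi\).
By Fact~\ref{fact:ordered}, some \(Y\) with \(\bB=\Pa^\HH_Y\) has a path in \(\G^*\), active given \(\bB\), to some \(X\in\Pre^\pi_Y\setminus\bB\).
Adding \(X\to Y\) to \(\HH\) respects \(\pi\), so it gives a DAG, and it changes the score by \(\Delta=s(Y,\bB\cup\{X\})-s(Y,\bB)\).

Take a complete DAG whose order begins with \(\bB\), then \(X\), then \(Y\). It is an I-map.
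Deleting \(X\to Y\) from it gives a DAG in which \(\bB\) \(d\)-separates \(X\) and \(Y\) (Fact~\ref{fact:ordered}), and which is therefore not an I-map.
By decomposability, the first score minus the second is \(\Delta\). So \(\Delta>0\) by (C1).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:gges}]
Consider a sequence satisfying (a) and (b).
By Prop.~\ref{prop:insert}, the class \(\E_i\) in (a) consists of I-maps.
Since \(\E_t\) scores at least as high, it consists of I-maps by (C1).
If \(\E_t\ne\E^*\), then Prop.~\ref{prop:delete} and (C2) give a valid score-increasing \textsc{Delete}, contradicting (b).

Each step of GGES strictly increases the score and there are finitely many MECs, so GGES terminates.
Its sequence of states satisfies (a) at the end of the forward phase, or at the end of the single phase. It satisfies (b) at termination.
\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Cor.~\ref{cor:lges}]
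A retained pair \((X,Y)\) has a valid score-increasing \textsc{Insert}, namely the one that adds \(X\to Y\) to the chosen DAG \(\HH\).
Every pair lies in some priority group.
So the insertion step moves whenever \(\HH\) admits a score-increasing edge addition, and each move it makes increases the score.
Hence LGES terminates, and its final state satisfies (a) and (b) of Thm.~\ref{thm:gges}.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:meek}]
Start from \(\HH\) and one of its topological orders \(\pi\), and repeat the following.
Delete edges one at a time until the graph is \(\G_\pi\).
If \(\pi\) has no late variable, stop.
Otherwise make the swap of Lemma~\ref{lem:swap}, reversing the covered edge \(X\to Y\) if it is present.
By Lemmas~\ref{lem:minimal} and~\ref{lem:covered}, the current graph is always an I-map with the current ordering as a topological order, so each round can be carried out.
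Since \(\Phi\) decreases, the process stops, and by Lemma~\ref{lem:minimal} it stops at \(\G^*\).
Neither deletions nor these reversals destroy a \(d\)-separation, and a covered edge is still covered after reversal.
Read backwards, the process is therefore a transformation of the required kind.

It remains to count the steps. No adjacency is created, so there are exactly \(m\) deletions.
A swap changes the predecessors of \(X\) and \(Y\) only, and \(X\) is still not late afterwards by Lemma~\ref{lem:swap}(1).
So a variable that is not late never becomes late.
In particular, \(X\) never moves back past \(Y\), and each edge is reversed at most once.
An edge that gets reversed is either one of the \(m\) deleted edges or one of the \(r\) edges oriented oppositely in \(\G^*\).
The total is at most \(m+(m+r)=r+2m\).
\end{proof}

\end{document}
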